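# WHAT A MEMORYLESS BANDIT POLICY CAN OPTIMIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a bandit problem with infinitely many arms whose unknown reward distributions are ranked by an arbitrary criterion, and ask when a policy can spend almost all of its time on arms at or near the top. For rankings without jumps, a stationary memoryless policy can do this if and only if the ranking has a real-valued score that is lower semicontinuous in a statistical sense. When this condition fails, so does every policy that carries finitely many bits across each switch and, if the ranking has a score, every policy with perfect recall. For example, the lower median can be maximized but the upper median cannot. Perfect recall does help for a lexicographic ranking, and counting switches does help for a ranking with jumps. With finitely many arms and a score without jumps, the condition relaxes to consistent estimability.

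*Keywords:* Bandit problem; memoryless policy; infinitely many arms; lower semicontinuity

AMS Subject Classification: Primary 62L05; 90B36

## 1. Introduction

We study a set $S$ of arms, possibly infinite, in which arm $i$ yields independent and identically distributed (i.i.d.) real rewards from an unknown member $F_i$ of a known family $\mathcal F$. The members of $\mathcal F$ are ranked, by their means or in any other way, and the aim is to spend almost all of the time on arms at or near the top. A memoryless policy has to do this while judging each arm only by the rewards seen during the current visit.

For the ranking by the mean, such policies were found by Herschkorn, Peköz and Ross [9] for binary rewards, and by Peköz [12] for nonnegative rewards with uniformly bounded means and variances. The policies in [12] test a random arm $t$ times, multiply together the values of a function $f$ at the observed rewards, and stay for that many further pulls. Policy A keeps $t$ fixed, and Policy B raises it after every switch. We determine how far this method can be taken, and whether a player with memory could go further.

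Criteria other than the mean have been studied for finitely many arms and players with memory. The papers [3], [4] and [15] give performance bounds under regularity conditions on the criterion, and [16] gives both positive results and negative examples for functions of the mean and variance. We know of no earlier characterization of the attainable criteria for infinitely many arms, with or without memory.

The obstacle is easy to describe. Suppose that an excellent distribution can be imitated for arbitrarily long by poor ones. A good policy must keep searching for excellent arms and must exploit what it finds. An adversary can then supply one mediocre arm followed by better and better imitations, each of which is exploited for a while before it is exposed. We show that, for scores without jumps, this is the only obstacle, and that where it is absent memory is not needed. Our results concern limiting fractions of time, and we give no rates of convergence.

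The theorems are stated in Section 2 and proved in Section 3.

## 2. Main results

A *ranking* is a complete and transitive relation $\succeq$ on $\mathcal F$, with strict part $\succ$. We assume that $F\succ G$ for some pair. A *score* is a real function $\varphi$ such that $F\succeq G$ exactly when $\varphi(F)\ge\varphi(G)$. The ranking has *no jumps* if, whenever $F\succ G$, some member of $\mathcal F$ lies strictly between them. This holds for any score whose values fill an interval.

Let $I$ have a given distribution $\pi$ on $S$. If $S$ is uncountable, we assume that $i\mapsto F_i$ is a probability kernel and that the sets $\{i:F_i\succ G\}$ are measurable. We call a policy *optimal* if, for every set of arms and every $G\in\mathcal F$ with $\mathrm P(F_I\succ G)>0$, the fraction of the first $n$ pulls made on arms with $F_i\preceq G$ tends to zero almost surely. We call it *weakly optimal* if these fractions tend to zero in expectation whenever $S=\{1,2,\dots\}$ and $\pi(i)=2^{-i}$.

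For the mean of nonnegative rewards, under the moment assumptions of [12], an optimal policy earns the best possible long-run average reward. This follows from the strong law of large numbers, as in [12, Section 3.1].

We compare three kinds of policy.

- A policy with *perfect recall* chooses any arm it likes at each pull, as a measurable function of the entire past and an independent random seed.
- A *digital* policy, for countable $S$, has countably many states, each of which specifies an arm. It pulls that arm until a stopping time and then moves to a new state. Both decisions depend only on the old state, the rewards of this visit, and fresh randomization. A state can record the time, the number of switches, and any finite number of bits about past rewards. Policies A and B of [12] are digital.
- A *stationary memoryless* policy selects an arm according to $\pi$, pulls it until a stopping time, and starts afresh. The stopping rule is the same for every visit, and uses only the rewards of that visit and fresh randomization.

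Following [10], we call $H$ a *regular functional* if $H(F)=\mathrm E_F[h(R_1,\dots,R_m)]$ for some $m$ and some bounded measurable $h$, where the $R_j$ are i.i.d. from $F$. Borrowing a word from [8], we call a subset of $\mathcal F$ *verifiable* if it is a countable union of sets $\{F:H(F)>0\}$ with $H$ regular. Verifiable sets play the part of open sets; see Remark 2.1.

The following policy is a variant of Policy A in which $t$ is random. Let $f_t$ be a measurable function of $m_t$ rewards with values in $[1,2]$, and put
$$N_0=1,\qquad K_t=4^t m_tN_{t-1},\qquad N_t=t^2K_t\qquad(t\ge1).$$

**Policy C.** Select an arm according to $\pi$. Independently draw a level, equal to $t\ge1$ with probability $1/N_t$ and to $0$ with the remaining probability. At level $0$, pull the arm once. At level $t\ge1$, evaluate $f_t$ on each of the first $t$ blocks of $m_t$ rewards, let $T$ be the product of these values, and leave after $\lceil N_tT\rceil$ pulls in all. Then begin again.

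This is well defined because $N_t\ge4N_{t-1}$ and $N_t\ge tm_t$. Our main result says that, for scores without jumps, it can do whatever any policy can do.

**Theorem 2.1.** *For any family $\mathcal F$ and any ranking without jumps, the following are equivalent.*

(a) *Some digital policy is weakly optimal.*

(b) *The ranking has a score, and some policy with perfect recall is weakly optimal.*

(c) *The ranking has a score, and $\{F:F\succ G\}$ is verifiable for every $G\in\mathcal F$.*

(d) *Some stationary memoryless policy is optimal.*

*In* (d) *we can use Policy C, with functions $f_t$ depending only on $\mathcal F$ and the ranking.*

Condition (c) is a form of lower semicontinuity. It is one-sided, and so it separates criteria that look very much alike.

**Corollary 2.1.** *In each row below, let $\mathcal F$ consist of all distributions of the stated kind. For the score in the middle column, Policy C can be made optimal. For the score in the last column, no policy with perfect recall is even weakly optimal.*

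| Rewards | Can be maximized | Cannot be maximized |
|---|---|---|
| nonnegative, finite mean | the mean | minus the mean |
| finite variance | the variance | minus the variance |
| in $[0,1]$ | the lower median | the upper median |
| in $[0,1]$ | the top of the support | the bottom of the support |

The next theorem shows that the score cannot be omitted from (b). Forgetting can have a cost, even for bounded rewards.

**Theorem 2.2.** *Let $\mathcal F$ consist of the distributions with mass $\frac12$ at each of $\mu-\sigma$ and $\mu+\sigma$, where $1\le\mu\le2$ and $0<\sigma\le1$. Rank them by their means, breaking ties in favor of the smaller variance. This ranking has no jumps, and some policy with perfect recall is optimal, but no digital policy is weakly optimal.*

Nor can the assumption of no jumps be omitted. In the next example, the count of switches kept by Policy B is indispensable.

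**Theorem 2.3.** *Let $\mathcal F$ consist of the Bernoulli distributions with parameter $p\in[0,1]$, with score $\lfloor2p\rfloor$. Policy B with $f(x)=1+x$ is optimal if it is slowed down so that the $k$th visit uses $t=1+\lfloor\log_2\log_2(k+1)\rfloor$. No stationary memoryless policy is optimal.*

Finally, with finitely many arms the one-sidedness disappears, and memory is again unnecessary.

**Theorem 2.4.** *For a ranking with a score and without jumps, the following are equivalent.*

(a) *Some policy with perfect recall has the property that, for any two arms of unequal rank, the expected fraction of pulls on the lower arm tends to zero.*

(b) *Some score is consistently estimable: there are functions of the first $n$ rewards that converge to it in probability under every $F\in\mathcal F$.*

(c) *Some stationary memoryless policy meets the optimality requirement on every finite set of arms.*

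All eight scores in Corollary 2.1 are consistently estimable. For the medians, use the sample quantiles of order $\frac12\mp n^{-1/4}$.

**Remark 2.1.** A regular functional is Lipschitz in total variation, so every verifiable set is open in total variation. Conversely, every weakly open set is verifiable. Indeed, it is a countable union of sets $\{g(H_1,\dots,H_k)>0\}$ with $g$ continuous and the $H_j$ regular. We can approximate $g$ uniformly from below by polynomials, and a polynomial in regular functionals is regular.

For integer rewards the two topologies agree. Moreover, every policy can then be run as a digital one, with the whole history as its state. So, for integer rewards and a ranking without jumps, an optimal policy of any kind exists if and only if the ranking has a score and its strict upper sets are open in total variation.

**Remark 2.2.** Related conditions are familiar in statistics. The use of rare outliers to imitate a distribution goes back to [1], and the connection between semicontinuity and one-sided inference to [7]. Topological and countable separation criteria for the existence of tests appear in [6], [8] and [14]. We do not use these results.

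## 3. The proofs

### 3.1. Proof of Theorem 2.1

A stationary memoryless policy on $\{1,2,\dots\}$ is digital, with the label of the arm as its state. So (d) implies (a) by bounded convergence.

The lower bounds come from one lemma. Fix a weakly optimal policy with perfect recall. Let $\lambda$ be a list of $k$ members of $\mathcal F$, and let $\ell,n>k$. Give arms $1,\dots,k$ the distributions in $\lambda$, and give arms $k+1,\dots,\ell$ a common distribution $F$. Define $H_{\lambda,\ell,n}(F)$ to be the probability that

- none of the first $n$ pulls is on an arm beyond $\ell$, and
- at least $n/2$ of these pulls are on arms $k+1,\dots,\ell$.

The distributions of the arms beyond $\ell$ do not affect this probability. To see that it is a regular functional of $F$, generate $n$ rewards in advance for each of the first $\ell$ arms, and integrate out the seed and the rewards of the first $k$ arms.

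The proof of the lemma is in the spirit of the locking-sequence argument of [2].

**Lemma 3.1.** *If $G\succ B$, then there is a countable union $U(B,G)$ of sets of the form $\{F:H_{\lambda,\ell,n}(F)>\frac12\}$ such that*
$$\{F:F\succ G\}\subseteq U(B,G)\subseteq\{F:F\succ B\}.$$

*Proof.* We grow a tree of lists, each having first entry $G$ and all other entries $\preceq B$. The root is the list $(G)$. For a node $\lambda$ and integers $\ell,n$ exceeding its length, call the triple $(\lambda,\ell,n)$ *fooled* if $H_{\lambda,\ell,n}(B')>\frac12$ for some $B'\preceq B$. For each fooled triple, fix one such $B'$ and give $\lambda$ a child by appending copies of $B'$ until the length is $\ell$.

The tree is countable. Let $U(B,G)$ be the union of the sets $\{H_{\lambda,\ell,n}>\frac12\}$ over the triples that are not fooled. It contains no distribution $\preceq B$, which is the second inclusion.

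The tree has no infinite branch. Such a branch would assign $G$ to arm 1 and distributions $\preceq B$ to all the other arms. The values of $n$ along the branch tend to infinity, since they exceed the lengths of the lists. At each of these times, the expected fraction of pulls on arms other than arm 1 is at least $\frac14$. As $G\succ B$, this contradicts weak optimality.

Now take $F\succ G$ and any node $\lambda$, of length $k$. Consider the set of arms with distributions $(\lambda,F,F,\dots)$. Every entry of $\lambda$ is $\preceq G$. By weak optimality there is an $n>k$ such that, with probability greater than $\frac34$, at least half of the first $n$ pulls are on arms beyond $k$. Choose $\ell>k$ so that the probability of pulling an arm beyond $\ell$ by time $n$ is less than $\frac14$. Then $H_{\lambda,\ell,n}(F)>\frac12$.

If $F$ were not in $U(B,G)$, this triple would be fooled. Every node would then have a child, and there would be an infinite branch. This proves the first inclusion. ∎

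To show that (a) implies (b), we need only produce a score. For states $x,x'$ of the digital policy and $m\ge1$, consider a visit begun in state $x$ on an arm with distribution $F$. Let $p_{x,m,x'}(F)$ be the probability that it lasts exactly $m$ pulls and is followed by state $x'$. Let $q_{x,m}(F)$ be the probability that it lasts at least $m$ pulls. Give $\mathcal F$ the coarsest topology making these countably many functions continuous. This topology has a countable base $O_1,O_2,\dots$.

Decompose the event defining $H_{\lambda,\ell,n}(F)$ according to the states entered and the lengths of the visits completed before pull $n$. This writes $H_{\lambda,\ell,n}(F)$ as a countable sum of finite products of nonnegative constants and the functions $p_{x,m,x'}(F)$ and $q_{x,m}(F)$. So $H_{\lambda,\ell,n}$ is lower semicontinuous, and each $U(B,G)$ is open. Because there are no jumps,
$$\{F:F\succ B\}=\bigcup_{G\succ B}U(B,G),$$
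and so this set is open too.

We finish with the construction of Rader [13]. Put
$$u(F)=\sum_{j}2^{-j}\,\mathbf 1\{O_j\text{ contains some }F'\preceq F\}.$$
If $F\succeq B$, then $u(F)\ge u(B)$. If $F\succ B$, then some $O_j$ contains $F$ and lies inside $\{F':F'\succ B\}$. This $j$ contributes to $u(F)$ but not to $u(B)$. So $u$ is a score, and (b) holds.

For the rest of the proof it is convenient to normalize the score. Given any score, choose for each interval with rational endpoints one distribution whose score lies in it, if there is one. Discard any that are ranked highest or lowest in $\mathcal F$, and keep only one of each rank. Since there are no jumps, a chosen distribution lies strictly between any two distributions of unequal rank.

The chosen distributions therefore form a countable dense order without endpoints. By Cantor's isomorphism theorem, we can label them increasingly as $G_d$, where $d$ runs over the dyadic rationals in $(0,1)$. Define
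$$\varphi(F)=\sup\{d:F\succ G_d\},\qquad\sup\varnothing=0.\tag{3.1}$$
Then $\varphi(G_d)=d$. Also $\varphi$ is a score, because two of the $G_d$ lie strictly between any two distributions of unequal rank.

It now follows from Lemma 3.1 that (b) implies (c), since
$$\{F:F\succ B\}=\bigcup_{d:\,G_d\succ B}U(B,G_d)$$
is a countable union of verifiable sets.

To show that (c) implies (d), we first analyze Policy C. Write $W_t(F)=\mathrm E_F[f_t]$.

**Lemma 3.2.** *Suppose that $W_t$ converges pointwise on $\mathcal F$ to a score $W$. Then Policy C meets the optimality requirement on every set of arms for which*
$$\limsup_{t\to\infty}\ \sup_{i\in S}\,\bigl(W_t(F_i)-W(F_i)\bigr)\le0.\tag{3.2}$$

*Proof.* Fix $G$ with $\mathrm P(F_I\succ G)>0$, and call arm $i$ *bad* if $F_i\preceq G$. Choose $b$ and $g$ with $W(G)<b<g$ and $\mathrm P(W(F_I)>g)>0$. Note that $b>1$. By (3.2) and Fatou's lemma, there is a $\gamma>0$ such that, for all large $t$,
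$$W_t(F_i)\le b\ \text{ for every bad }i,\qquad\mathrm P(W_t(F_I)>g)\ge\gamma.$$

Let $L_k$ and $Y_k$ be the level and the length of the $k$th visit. The visits are i.i.d. Given that the arm is $i$ and the level is $t\ge1$, we have $\mathrm E[T]=W_t(F_i)^t$, and the length lies between $N_tT$ and $2N_tT$.

The averages $A_k$ of i.i.d. nonnegative variables form a reversed martingale. Doob's inequalities therefore give
$$\mathrm P\Bigl(\sup_{k\ge1}A_k>x\Bigr)\le\frac{\mathrm E[A_1]}{x},\qquad
\mathrm P\Bigl(\sup_{k\ge K}|A_k-\mathrm E[A_1]|>x\Bigr)\le\frac{\operatorname{var}(A_1)}{Kx^2}.\tag{3.3}$$
We make three estimates for each large $t$.

First, levels above $t$ are unlikely to appear early:
$$\mathrm P(L_k>t\text{ for some }k\le K_{t+1})\le\frac{2K_{t+1}}{N_{t+1}}=\frac2{(t+1)^2}.$$

Second, let $Z_k=Y_k$ if visit $k$ is to a bad arm and $L_k\le t$, and let $Z_k=0$ otherwise. Then
$$\mathrm E[Z_1]\le1+2\sum_{r=1}^t\ \sup_{i\text{ bad}}W_r(F_i)^r\le Ctb^t$$
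for a constant $C$ not depending on $t$. By (3.3), except with probability at most $t^{-2}$,
$$Z_1+\dots+Z_k\le Ckt^3b^t\quad\text{for all }k.\tag{3.4}$$

Third, let $X_k=Y_k\mathbf 1\{L_k=t-1\}$ and $a=\mathrm E[X_1]$. Then
$$a\ge\mathrm E[W_{t-1}(F_I)^{t-1}]\ge\max\{1,\gamma g^{t-1}\}.$$
Since $X_1\le2^{t-1}N_{t-1}$, we have $\operatorname{var}(X_1)\le2^{t-1}N_{t-1}a$. Apply (3.3) with $x=a/2$. Except with probability at most $2^{t+1}N_{t-1}/K_t\le2^{1-t}$,
$$Y_1+\dots+Y_k\ge\tfrac12k\gamma g^{t-1}\quad\text{for all }k\ge K_t.\tag{3.5}$$

The three error probabilities are summable in $t$. By the Borel–Cantelli lemma, almost surely none of the three exceptional events occurs for large $t$.

Suppose that pull $n$ belongs to visit $k+1$, where $K_t\le k<K_{t+1}$ and $t$ is large. All visits so far have level at most $t$. By (3.4) and (3.5), the fraction of the first $n$ pulls made on bad arms is at most
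$$\frac{C(k+1)t^3b^t}{\frac12k\gamma g^{t-1}}\le\frac{4Cg}{\gamma}\,t^3\Bigl(\frac bg\Bigr)^t.$$
Every visit is finite, so $t\to\infty$ as $n\to\infty$, and this bound tends to zero. ∎

Now assume (c). Write each set $\{F:F\succ G_d\}$ as a countable union of sets $\{H>0\}$ with $H$ regular, and enumerate all the resulting pairs as $(d_j,H_j)$. By (3.1),
$$V_t(F):=\max_{j\le t}\,d_j\min\{1,\,tH_j(F)^+\}\ \uparrow\ \varphi(F)\qquad\text{as }t\to\infty.$$

Estimate each of $H_1(F),\dots,H_t(F)$ by averaging independent copies of the bounded statistic that defines it. Use enough copies to make each mean absolute error at most $t^{-3}$ for every $F$. Substituting these estimates in the formula for $V_t$ gives a statistic $\hat V_t$ with values in $[0,1]$ and
$$\mathrm E_F|\hat V_t-V_t(F)|\le t\cdot t\cdot t^{-3}=1/t.$$
Take $f_t=1+\hat V_t$. Then $W_t\to1+\varphi$ pointwise and $W_t\le1+\varphi+1/t$ on all of $\mathcal F$. So (3.2) holds for every set of arms, and Lemma 3.2 gives (d). ∎

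### 3.2. Proof of Corollary 2.1

The values of each score fill an interval, so Theorem 2.1 applies. The sets where the four scores in the middle column exceed $c$ are, in order,
$$\bigcup_{K\in\mathbb N}\{\mathrm E_F[\min(R_1,K)]>c\},\qquad\bigcup_{K\in\mathbb N}\{\tfrac12\mathrm E_F[\min((R_1-R_2)^2,K)]>c\},$$
$$\{\mathrm P_F(R_1\le c)<\tfrac12\},\qquad\{\mathrm P_F(R_1>c)>0\}.$$
Each of these is verifiable.

For the last column, it suffices by Remark 2.1 to find a strict upper set that is not open in total variation.

- Put mass $1/n$ at $n$ and the rest at $0$. These distributions have mean $1$ and converge to the point mass at $0$. So the set where the mean is less than $1$ is not open.
- Put the mass $1/n$ at $\sqrt n$ instead. The variance is $1-1/n$, so the set where the variance is less than $\frac12$ is not open.
- The upper median $\sup\{x:\mathrm P(R_1\ge x)\ge\frac12\}$ of a Bernoulli distribution is $0$ for $p<\frac12$ and $1$ for $p=\frac12$.
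- The bottom of the support of a Bernoulli distribution is $0$ for $p<1$ and $1$ for $p=1$. ∎

### 3.3. Proof of Theorem 2.2

The ranking has no jumps: between two distributions we can use an intermediate mean or, if the means agree, an intermediate $\sigma$.

It has no score, by the classical argument in [5]. If $u(\mu,\sigma)$ were a score, then the intervals $(u(\mu,1),u(\mu,\frac12))$, $1\le\mu\le2$, would be nonempty and pairwise disjoint, and there are uncountably many of them. By Theorem 2.1, no digital policy is weakly optimal.

With perfect recall, keep a candidate arm selected according to $\pi$, and pull it at the times that are perfect squares. Once it has shown two different rewards, its distribution is known exactly. Record that distribution and select a new candidate. At all other times pull the highest-ranked recorded arm, or the candidate if none has been recorded.

If $\mathrm P(F_I\succ G)>0$, then almost surely an arm with $F_i\succ G$ is eventually recorded. From then on, arms with $F_i\preceq G$ are pulled only at square times. So this policy is optimal. ∎

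### 3.4. Proof of Theorem 2.3

Write $p_i$ for the parameter of arm $i$. Optimality means that, for each $c\in\{\frac12,1\}$ with $\mathrm P(p_I\ge c)>0$, the fraction of pulls on arms with $p_i<c$ tends to zero almost surely.

Under the slowed Policy B, visit $k$ has length $Y_k=t+\prod_{j=1}^t(1+R_j)$, which is at most $4\log_2(k+1)$. Let $Z_k=Y_k$ if the arm visited has $p_i<c$, and let $Z_k=0$ otherwise. Since $t\to\infty$ with $k$, dominated convergence gives
$$\frac{\mathrm E[Z_k]}{\mathrm E[Y_k]}\le\frac{\mathrm E[(t+(1+p_I)^t)\mathbf 1\{p_I<c\}]}{\mathrm P(p_I\ge c)(1+c)^t}\to0.$$
The visits are independent. By Kolmogorov's strong law, $\sum_{j\le k}Y_j$ and $\sum_{j\le k}Z_j$ differ from their means by $o(k)$ almost surely. The first sum is at least $k$, so the ratio of the second to the first tends to zero. The visit in progress has length $o(k)$, and hence the policy is optimal.

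Now suppose that a stationary memoryless policy with stopping time $\tau$ is optimal. For each $p<1$ we must have $\mathrm P_p(\tau<\infty)=1$. Otherwise, with two arms having parameters $p$ and $1$, the policy could stay on the lower arm forever. We must also have $\mathrm E_{1/2}[\tau]=\infty$. Otherwise, with two arms having parameters $\frac12$ and $0$, the strong law would give the lower arm a positive share of the pulls.

We use the following theorem of Kesten [11]. If $Y_1,Y_2,\dots$ are i.i.d., positive and finite, with infinite mean, then
$$\limsup_{k\to\infty}\frac{Y_k}{Y_1+\dots+Y_{k-1}}=\infty\quad\text{almost surely.}$$

Take $S=\{1,2,\dots\}$, $\pi(i)=2^{-i}$ and $p_1=\frac12$. We choose $p_2,p_3,\dots<\frac12$ and integers $n_2<n_3<\cdots$ in turn. Suppose that $p_2,\dots,p_{j-1}$ have been chosen. Let $\Pi_j$ be the set of arms in which all the remaining parameters equal $\frac12$.

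Under $\Pi_j$ the visit lengths are i.i.d. and finite, with infinite mean. Call a visit *long* if it is at least as long as all the earlier visits together. By Kesten's theorem there are almost surely infinitely many long visits. At the end of each, the arm visited has received at least half of all pulls. So, by optimality, only finitely many long visits are to arms with parameter below $\frac12$.

Given the parameters and lengths of all the visits, the labels of the visits with parameter $\frac12$ are i.i.d., and each equals $j$ with positive probability. Hence almost surely infinitely many long visits are to arm $j$.

We can therefore choose $n_j$ so that the event
$$E_j=\{\text{for some }n\in[j,n_j],\text{ at least half of the first }n\text{ pulls are on arm }j\}$$
has probability at least $\frac34$ under $\Pi_j$. Then choose $p_j<\frac12$ with $n_j(\frac12-p_j)\le\frac14$.

Consider the final set of arms, with parameters $p_1,p_2,\dots$. Each of them differs from the corresponding parameter of $\Pi_j$ by at most $1/(4n_j)$. So the first $n_j$ pulls in the two systems can be coupled to agree with probability at least $\frac34$. In the final system, therefore, $\mathrm P(E_j)\ge\frac12$ for every $j$, and with probability at least $\frac12$ infinitely many $E_j$ occur. Every arm $j\ge2$ is ranked below arm 1, so this contradicts optimality. ∎

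### 3.5. Proof of Theorem 2.4

That (c) implies (a) follows from bounded convergence, with $\pi$ uniform on the two arms.

Suppose that (b) holds. Apply a continuous strictly increasing map from $\mathbb R$ into $[1,2]$ to the estimators, and call the resulting statistics $f_t$. By bounded convergence, $W_t$ tends pointwise to a score. Condition (3.2) is automatic when $S$ is finite, so Lemma 3.2 gives (c).

Finally, suppose that (a) holds. We show that the score $\varphi$ in (3.1) is consistently estimable, by running the given policy against simulated arms. Let arm 2 have distribution $G_d$. Let $h_{d,n}$ be the conditional expectation, given the first $n$ rewards of arm 1, of the fraction of the first $n$ pulls made on arm 1. This is a function of those $n$ rewards, with values in $[0,1]$.

If arm 1 has distribution $F$, then by (a) the mean of $h_{d,n}$ tends to $1$ when $\varphi(F)>d$ and to $0$ when $\varphi(F)<d$. So $h_{d,n}$ converges in probability to the same limits.

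Starting from $[0,1]$, bisect $n$ times. At a midpoint $d$, keep the closed upper half if $h_{d,n}>\frac12$, and the closed lower half otherwise. Let $\hat\varphi_n$ be the midpoint of the last interval.

Fix $r$. Only finitely many midpoints can occur in the first $r$ steps. With probability tending to one, the decisions at all of them other than $\varphi(F)$ itself are correct, and at $\varphi(F)$ either decision keeps $\varphi(F)$ in the interval. On this event $|\hat\varphi_n-\varphi(F)|\le2^{-r}$. As $r$ is arbitrary, (b) follows. ∎
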